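# Learning Conservative Kernels for Feature Vector Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Noisy feature vectors can be regularized by local averaging or kernel smoothing over a network on their indices. Cluster averages and symmetric smoothing kernels are *conservative*: they are non-negative, and they preserve both constants and sums. We ask whether the best conservative kernel can be learned from $m$ noisy vectors of length $n$, with no assumption on the underlying signals. We show that a convex quadratic program with no tuning parameter does this, with excess error $O(\sigma^2\sqrt{(\log n)/m})$ per entry, where $\sigma^2$ is the known noise variance. The proof uses a symmetry of the permutation group in place of the usual bound on the signal. If a factor $1+\epsilon$ over the best kernel is allowed, and $m\le n^{1-\beta}$ for a fixed $\beta>0$, the minimax excess error per entry has exact order
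$$\sigma^2\min\Big\{1,\ \sqrt{\tfrac{\log n}{m}},\ \tfrac{\log n}{\epsilon^2m}\Big\}.$$
Conservation has to be exact. If column sums may differ from 1 by $\delta$, and $1\ll m\ll\delta n$, there is a class of signals on which the best kernel removes almost all of the noise, while no estimator can be guaranteed to remove any fixed fraction of it.

## 1. Introduction

Measurement noise limits the accuracy of many learning algorithms, notably those applied to gene expression arrays. Fan, Kon and Raphael [1] proposed reducing it before any learning takes place. They treat a feature vector as a function on its index space $G=\{1,\dots,n\}$, and smooth it over a network on $G$ supplied by prior knowledge. For local averaging and for kernel regression, they give conditions under which some positive amount of smoothing is optimal when the noise is small.

The best smoother depends on the unknown signal. A data set contains many feature vectors, however, and one can hope to learn from them the entire kernel, including which indices are neighbors. We arrange $m$ vectors as the columns of an $n\times m$ matrix
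$$Y=F+\sigma Z. \tag{1.1}$$
Here $n\ge2$, the signal $F$ is arbitrary, $\sigma$ is known, and $Z$ has independent $N(0,1)$ entries. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. An $n\times n$ kernel $K$ has risk
$$R_F(K)=E\|KY-F\|^2=\|KF-F\|^2+\sigma^2m\|K\|^2 .$$

**Conservative regularization.** Let $\mathcal B$ be the set of conservative (that is, doubly stochastic) kernels, whose entries are non-negative and whose rows and columns sum to 1. It contains the cluster averages $E(\cdot\,|\,\mathcal F_t)$ of [1] for every clustering. It also contains $e^{-\alpha L}$ and $(I+\alpha L)^{-1}$ for every weighted graph Laplacian $L$, and all products and mixtures of these. Put
$$R^*(F)=\min_{K\in\mathcal B}R_F(K),\qquad N=\log n!\le n\log n .$$

Our question is this: *using $Y$ alone, how close can one come to $R^*(F)$, uniformly over all $F$?*

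There are two obstacles. First, $\mathcal B$ has dimension $(n-1)^2$, which far exceeds the number of observations when $m\ll n$. Second, $\|F\|/\sigma$ is unbounded, as it must be to cover the small noise regime of [1]. Thus arbitrarily close kernels can have very different risks.

**Prior Work.** The estimator of Efron and Morris [2] competes with all $n\times n$ matrices, but requires $m>n+1$. Fitting smoothing weights by the unbiased risk estimate of Mallows and Stein [3, 4] is used in image denoising [5], where doubly stochastic filters have also been advocated [6].

The closest general results concern aggregation of affine estimators [7, 8, 9]. Bellec [9] shows that one can compete with $M$ such estimators of bounded operator norm at a cost of $O(\sigma^2\log M)$. Now $\mathcal B$ is the convex hull of the $n!$ permutation matrices. The sampling argument used in convex aggregation [10, 11] therefore gives a cost of order
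$$\sigma\sqrt{N(\|F\|^2+\sigma^2nm)}+\sigma^2N. \tag{1.2}$$
This has the order of Theorem 1 below when the signal to noise ratio is bounded. For small noise it exceeds the error $\sigma^2nm$ of the raw data.

For signals with $k$ distinct rows, an unknown clustering costs order $\sigma^2n\log k$ [12]. For Gaussian samples, sign constraints on the precision matrix allow covariance estimation without sparsity [13]. Estimators of random graph signals with and without knowledge of the topology are compared in [14]. We know of no earlier nontrivial bound for all of $\mathcal B$ that is uniform in $F$ when $m\ll n$.

**Learning the kernel.** Our first estimator uses
$$\hat K\in\arg\min_{K\in\mathcal B}\ \|Y-KY\|^2+2\sigma^2m\operatorname{tr}K. \tag{1.3}$$
This is a convex quadratic program in $n^2$ variables.

**Theorem 1** (case of $\mathcal B$): *For every $F$,*
$$E\|\hat KY-F\|^2\le R^*(F)+24\sigma^2\sqrt{nmN}+8\sigma^2N .$$

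Thus the excess error is a vanishing fraction of the raw error once $m\gg\log n$. When $R^*(F)$ is small, a second estimator does better. Throughout, $C$ denotes an absolute constant that may change from line to line.

**Theorem 2:** *For each $0<\epsilon\le1$ there is an estimator such that, for every $F$,*
$$E\|\hat F-F\|^2\le(1+\epsilon)R^*(F)+C\sigma^2N/\epsilon^2 .$$

Together these bounds are optimal. Define the minimax regret
$$\mathcal P(\epsilon)=\inf_{\hat F}\sup_F\big[E\|\hat F-F\|^2-(1+\epsilon)R^*(F)\big].$$

**Theorem 3:** *Fix $0<\beta<1$. For all sufficiently large $n$, all $m\le n^{1-\beta}$ and all $0\le\epsilon\le1$,*
$$\mathcal P(\epsilon)\asymp\sigma^2n\min\big\{m,\ \sqrt{m\log n},\ \epsilon^{-2}\log n\big\},$$
*with constants depending only on $\beta$. For $\epsilon=0$ the last term is omitted.*

In particular, the factor $\epsilon^{-1}$ familiar from model selection [9, Proposition 3.1] is not attainable here. Our last result shows that column sums, which might seem a matter of normalization, determine whether the problem can be solved at all.

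**Theorem 4:** *Let $0<\delta\le1$. For every estimator $\hat F$ there are a signal $F$ and a non-negative kernel $K$, with row sums 1 and column sums in $[1-\delta,1+\delta]$, such that*
$$R_F(K)\le\sigma^2(n/2+2m^2),\qquad E\|\hat F-F\|^2\ge\sigma^2(nm-14m^2/\delta).$$

**Application.** In [1] the edges of a protein interaction network are reweighted using co-expression across patients. Theorem 1 gives a way of choosing such weights with a guarantee on the reconstruction error.

Section 2 proves Theorem 1 for an arbitrary finite orthogonal group. Sections 3, 4 and 5 prove Theorems 2, 3 and 4. Section 6 returns to gene expression, and depends only on Section 2.

## 2. Group averaging on Euclidean spaces

We use three facts about a standard Gaussian vector or matrix $Z$.

**(G1)** Suppose $\phi$ is continuous and $\phi(Z)$ is integrable. If a measurable $\psi$ with values in $[-\infty,\infty)$ satisfies $\psi(z)\le\phi(z')+\frac12\|z-z'\|^2$ for all $z,z'$, then $Ee^{\psi(Z)}\le e^{E\phi(Z)}$. This is the dual form [15] of Talagrand's transportation inequality [16].

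**(G2)** If $S$ is a symmetric $n\times n$ matrix, $t>0$ and $2t\|S\|_{op}<1$, then [17, Example 2.12]
$$\log E\exp\big(t[\langle Z,SZ\rangle-m\operatorname{tr}S]\big)\le\frac{t^2m\|S\|^2}{1-2t\|S\|_{op}} .$$

**(G3)** If $\phi$ is convex and $T$ is a contraction ($\|T\|_{op}\le1$), then $E\phi(TZ)\le E\phi(Z)$. This is Jensen's inequality, since $Z$ has the law of $TZ+(I-TT^T)^{1/2}Z'$ with $Z'$ an independent copy.

**Definition 1:** Let $\Gamma$ be a finite group of orthogonal $n\times n$ matrices. The *cell* of an $n\times m$ matrix $F$ is the closed convex cone
$$\mathcal V_F=\{z:\ \langle z,gF\rangle\le\langle z,F\rangle\text{ for all }g\in\Gamma\}.$$
We write $D_F(z)$ for the distance from $z$ to $\mathcal V_F$.

**Lemma 1:** *For all $F$, all $z$ and all $K\in\operatorname{conv}\Gamma$,*
$$\langle z,(K-I)F\rangle\le D_F(z)\,\|(K-I)F\|.$$
*Moreover, $E\,D_F(Z)^2\le2\log|\Gamma|$.*

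**Proof:** The point $v\in\mathcal V_F$ nearest to $z$ satisfies $\langle v,(K-I)F\rangle\le0$. The first claim follows by applying the Cauchy–Schwarz inequality to $z-v$.

Given $z$, choose $g\in\Gamma$ maximizing $\langle z,gF\rangle$. Since $\Gamma$ is a group, $g^Tz\in\mathcal V_F$. Thus the sets $g\mathcal V_F$ cover the space. They have equal Gaussian measure, so $P(Z\in\mathcal V_F)\ge1/|\Gamma|$. Apply (G1) with $\phi=-D_F^2/2$, and with $\psi=0$ on $\mathcal V_F$ and $-\infty$ elsewhere. This gives $1/|\Gamma|\le\exp(-\frac12ED_F(Z)^2)$. ∎

In the language of [18], the tangent cone of $\operatorname{conv}(\Gamma F)$ at $F$ has statistical dimension at most $2\log|\Gamma|$. A general cone with $|\Gamma|$ generators can have statistical dimension proportional to $|\Gamma|$.

We now state the full form of Theorem 1. The version in the introduction follows by taking $\Gamma$ to be the permutation matrices and $\mathcal K=\mathcal B$.

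**Theorem 1:** *Let $\mathcal K\subseteq\operatorname{conv}\Gamma$ be closed and convex with $I\in\mathcal K$, and let $\hat K$ minimize the criterion (1.3) over $\mathcal K$. Then for every $F$,*
$$E\|\hat KY-F\|^2\le E\min_{K\in\mathcal K}\|KY-F\|^2+24\sigma^2\sqrt{nm\log|\Gamma|}+8\sigma^2\log|\Gamma| .$$

**Proof:** By scaling take $\sigma=1$. Put $a=\log|\Gamma|$, which we may assume is positive. Define
$$\ell(K)=\|KY-F\|^2,\quad w(K)=\langle Z,KZ\rangle-m\operatorname{tr}K,\quad \xi(K)=\langle Z,(K-I)F\rangle+w(K).$$
The criterion equals $\ell(K)-2\xi(K)+\|Z\|^2$. So if $\tilde K$ minimizes $\ell$ over $\mathcal K$, then
$$\ell(\hat K)-\ell(\tilde K)\le2\xi(\hat K)-2\xi(\tilde K). \tag{2.1}$$

We first bound the biases of these two kernels. The derivative of the criterion at $\hat K$ in the direction $I-\hat K$ is non-negative, so
$$\|Y-\hat KY\|^2\le m(n-\operatorname{tr}\hat K)\le2nm.$$
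Also $\ell(\tilde K)\le\ell(I)=\|Z\|^2$. Since all kernels in $\mathcal K$ are contractions,
$$\|(\hat K-I)F\|\le\sqrt{2nm}+2\|Z\|,\qquad\|(\tilde K-I)F\|\le2\|Z\| .$$
Lemma 1, applied at $Z$ and at $-Z$, and the Cauchy–Schwarz inequality give
$$E\langle Z,(\hat K-I)F\rangle+E\langle-Z,(\tilde K-I)F\rangle\le(2+4\sqrt2)\sqrt{nma}. \tag{2.2}$$

The function $w$ is linear in $K$, so its extremes on $\operatorname{conv}\Gamma$ occur in $\Gamma$. Apply (G2) with $S=\pm(g+g^T)/2$. For either sign,
$$E\max_{g\in\Gamma}\pm w(g)\le\frac at+\frac{t\,nm}{1-2t}=2\sqrt{nma}+2a, \tag{2.3}$$
where we took $1/t=2+\sqrt{nm/a}$. Substituting (2.2) and (2.3) into (2.1) bounds the expected excess by $(12+8\sqrt2)\sqrt{nma}+8a$. ∎

## 3. Kernel approximation with relative error

From now on $\Gamma$ is the permutation group. We will need the following consequence of Lemma 1 and (G3). For any fixed $n\times m$ matrix $X$, contraction $T$ and $\lambda>0$,
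$$E\max_{K\in\mathcal B}\Big[4\sigma\langle Z,T(K-I)X\rangle-\lambda\|(K-I)X\|^2\Big]\le\frac{4\sigma^2}{\lambda}ED_X(T^TZ)^2\le\frac{8\sigma^2N}{\lambda}. \tag{3.1}$$

To prove Theorem 2 we write $K=Q+(K-Q)$, with $Q$ in a finite set. The remainder $K-Q$ is small, but it cannot be discarded because $F$ is unbounded. We apply it to a preliminary estimate of $F$, and control the result by (3.1).

**Lemma 2:** *For $0<\eta\le1$ there is a set $\mathcal Q_\eta$ of contractions with $\log|\mathcal Q_\eta|\le CN/\eta^2$, such that each $K\in\mathcal B$ has a $Q\in\mathcal Q_\eta$ with $\|K-Q\|_{op}\le\eta$ and $\|Q\|\le\|K\|$.*

**Proof:** By [19], for $0<\kappa<1$, a weighted graph on $2n$ vertices with Laplacian $L$ has a reweighted subgraph with at most $Cn/\kappa^2$ edges whose Laplacian lies between $(1-\kappa)L$ and $(1+\kappa)L$. Apply this with $\kappa=\eta/8$ to
$$L=\begin{pmatrix}I&-K\\-K^T&I\end{pmatrix},\qquad\|L\|_{op}\le2 .$$
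The off-diagonal block gives a matrix within $\eta/4$ of $K$ in operator norm. It has at most $Cn/\eta^2$ nonzero entries, all in $[0,2]$. Round them down to multiples of $\eta/(4n)$, obtaining $K'$ with $\|K-K'\|_{op}\le\eta/2$.

If $\eta\ge1/n$, there are at most $(9n^4)^{Cn/\eta^2}$ possible matrices $K'$. If $\eta<1/n$, there are at most $(9n/\eta)^{n^2}\le e^{Cn/\eta^2}$. Both counts suffice, since $n\log n\le2N$.

Form $Q$ by replacing each singular value $s$ of $K'$ with $(s-\eta/2)_+$. Then $\|K-Q\|_{op}\le\eta$. By Weyl's inequality, each singular value of $Q$ is at most the corresponding one of $K$. ∎

The next lemma extends the $Q$-aggregation bound of [8, 9] to a continuum of offsets. The procedure and inequality (3.2) follow [9].

**Lemma 3:** *Let $\mathcal Q$ be a finite set of contractions. For each $Q\in\mathcal Q$, let $u_Q:\mathcal B\to\mathbb R^{n\times m}$ and $p_Q:\mathcal B\to[0,\infty)$ be known continuous functions with*
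$$E\max_{K\in\mathcal B}\big[4\sigma\langle Z,u_Q(K)\rangle-p_Q(K)\big]\le w .$$
*Then there is an estimator such that for all $F$, $Q$ and $K$,*
$$E\|\hat F-F\|^2\le E\|QY+u_Q(K)-F\|^2+p_Q(K)+w+46\sigma^2\log|\mathcal Q| .$$

**Proof:** Take $\sigma=1$. For $i=(Q,K)$ write $u_i=u_Q(K)$, $p_i=p_Q(K)$ and $F_i=QY+u_i$. For a probability measure $\mu$ on the compact set $\mathcal Q\times\mathcal B$, put $F_\mu=\int F_i\,d\mu$ and
$$H(\mu)=\tfrac12\|Y-F_\mu\|^2+\int\Big[\tfrac12\|Y-F_i\|^2+2m\operatorname{tr}Q+p_i\Big]d\mu .$$
Let $\hat\mu$ minimize $H$, and set $\hat F=F_{\hat\mu}$. This matrix is unique by strict convexity.

Fix an index $0=(Q_0,K_0)$. Optimality along the segment from $\hat\mu$ to the point mass $\delta_0$ gives $H(\delta_0)\ge H(\hat\mu)+\frac12\|F_0-\hat F\|^2$. Substitute $Y=F+Z$, and use the identity
$$\int\|F_i-x\|^2d\hat\mu=\|\hat F-x\|^2+\int\|F_i-\hat F\|^2d\hat\mu$$
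at $x=F$ and at $x=F_0$. We obtain
$$\|\hat F-F\|^2\le\|F_0-F\|^2+p_0+\max_i\Big[2\langle Z,F_i-F_0\rangle-2m\operatorname{tr}(Q-Q_0)-\tfrac12\|F_i-F_0\|^2-p_i\Big]. \tag{3.2}$$

Fix $Q$, and put $M=Q-Q_0$, $T=2I-M$ and $v_i=MF+u_i-u_0$. Then $F_i-F_0=MZ+v_i$. The maximum of the bracket over $K$ equals $\Phi_Q(Z)+\Psi_Q(Z)$, where
$$\Phi_Q(z)=\langle z,Sz\rangle-m\operatorname{tr}S-\tfrac m2\|M\|^2,\qquad S=M+M^T-\tfrac12M^TM,$$
$$\Psi_Q(z)=\max_K\big[\langle Tz,v_i\rangle-\tfrac12\|v_i\|^2-p_i\big].$$

Since $\|S\|_{op}\le6$ and $\|S\|\le3\|M\|$, (G2) gives $Ee^{\Phi_Q/30}\le1$.

Since $\|T\|_{op}\le4$, for all $z,z'$ we have
$$\Psi_Q(z)\le\phi(z')+8\|z-z'\|^2,\qquad\text{where }\phi(z')=\max_K[\langle Tz',v_i\rangle-p_i].$$
The difference $v_i-u_i$ is deterministic and does not depend on $K$. Hence (G3) and the hypothesis give $E\phi(Z)\le w$, and (G1) gives $Ee^{\Psi_Q/16}\le e^{w/16}$.

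By Jensen's inequality, $E\max_Q\Phi_Q\le30\log|\mathcal Q|$ and $E\max_Q\Psi_Q\le w+16\log|\mathcal Q|$. Taking expectations in (3.2) finishes the proof. ∎

**Proof of Theorem 2:** Take $\sigma=1$. We use the standard splitting of a Gaussian observation [10]. Given $\tau_j>0$ with sum 1, draw independent matrices $\zeta_j$ with independent $N(0,1/\tau_j)$ entries. Then the matrices
$$Y_j=Y+\zeta_j-\sum_i\tau_i\zeta_i$$
are independent observations of $F$ with noise variances $1/\tau_j$. The randomization can be removed at the end by taking the conditional expectation given $Y$.

Let $K_*$ attain $R=R^*(F)$, and put $B=(K_*-I)F$. For any $Q$, $X$ and $Y'$,
$$QY'+(K_*-Q)X-F=B+(K_*-Q)(X-F)+Q(Y'-F). \tag{3.3}$$

*Step 1: a preliminary estimate.* Choose $J\ge1$ with $2^J\ge nm$, and take independent observations $Y_1,\dots,Y_J$ with variances $2^j$. Put $X_J=Y_J$. For $j=J-1,\dots,1$, obtain $X_j$ by applying Lemma 3 to $Y_j$, conditionally on $X_{j+1}$, with
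$$\mathcal Q=\mathcal Q_{1/4},\qquad u_Q(K)=(K-Q)X_{j+1},\qquad p_Q(K)=\tfrac1{64}\|(K-I)X_{j+1}\|^2 .$$
Up to a term independent of $K$, the offset is $(K-I)X_{j+1}$. So (3.1) allows $w=C2^jN$.

Write $e_j=E\|X_j-F\|^2$. We evaluate the bound of Lemma 3 at $K_*$ and the $Q$ supplied by Lemma 2. By (3.3), this candidate has risk at most $2\|B\|^2+e_{j+1}/8+2^jm\|K_*\|^2$. Its expected penalty is at most $\|B\|^2/32+e_{j+1}/8$. Thus
$$e_j\le\tfrac14e_{j+1}+C2^j(R+N).$$
Since $e_J=2^Jnm$, iteration gives
$$e_1\le4\cdot2^{-J}nm+C(R+N)\le C(R+N). \tag{3.4}$$

*Step 2: the leading constant.* Let $0<\eta\le1/4$. Starting afresh, split $Y$ into $Y_0,Y_1,Y_2$ with variances $1/\eta$, $1/\eta$ and $1/(1-2\eta)$. Apply Step 1 to $Y_0$. By (3.4) and scaling, this gives an estimate $X$ with
$$E\|X-F\|^2\le C(R+N)/\eta. \tag{3.5}$$

For $Q\in\mathcal Q_\eta$ and $K\in\mathcal B$, put $V=Q(Y_1-X)$ and
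$$a_1=(K-I)X,\qquad a_2=(K^2-I)X,\qquad a_3=(K-I)V .$$
Apply Lemma 3 to $Y_2$, conditionally on $X$ and $Y_1$, with
$$u_Q(K)=(K-Q)\big(QY_1+(K-Q)X\big),\qquad p_Q(K)=\eta^2\big(\|a_1\|^2+\|a_2\|^2+\|a_3\|^2\big).$$
Expanding,
$$u_Q(K)=(I-Q)(X+V)-Qa_1+a_2+a_3.$$
The first term does not depend on $K$, and $K^2\in\mathcal B$. So three applications of (3.1) allow $w=CN/\eta^2$.

Again evaluate at $K_*$ and its $Q$, and let $\Delta=K_*-Q$. Using (3.3) twice, the error of this candidate is
$$(I+\Delta)B+\Delta^2(X-F)+\Delta Q(Y_1-F)+Q(Y_2-F).$$
The last two terms are centered, and independent of each other and of $X$. Using $(x+y)^2\le(1+\eta)x^2+2y^2/\eta$ and (3.5), the risk is at most
$$(1+\eta)^3\|B\|^2+2\eta^3E\|X-F\|^2+\Big(\eta+\frac1{1-2\eta}\Big)m\|K_*\|^2\le(1+C\eta)R+CN .$$

For the penalty we have
$$\|a_1\|\le\|B\|+2\|X-F\|,\qquad\|a_2\|\le2\|a_1\|,\qquad\|a_3\|\le2\|X-F\|+2\|Q(Y_1-F)\| .$$
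Its expectation is therefore at most $C\eta(R+N)$. Lemma 3 now gives total risk at most $(1+C\eta)R+CN/\eta^2$. Take $\eta$ to be a small constant multiple of $\epsilon$. ∎

## 4. Lower bounds: overlapping clusterings

The upper bound in Theorem 3 follows from Theorems 1 and 2 and the estimator $\hat F=Y$. For the lower bound take $\sigma=1$. For any prior on $F$,
$$\mathcal P(\epsilon)\ge\inf_{\hat F}E\|\hat F-F\|^2-(1+\epsilon)ER^*(F). \tag{4.1}$$
Our prior superposes $d$ random clusterings. A kernel that knows them can exploit the resulting correlations, but these are too weak to be learned from the data.

**Lemma 4:** *Let $F,F'$ be independent draws from a prior with finite second moment. Then*
$$\inf_{\hat F}E\|\hat F-F\|^2\ge E\|F\|^2-2\log Ee^{2\langle F,F'\rangle}.$$

**Proof:** Let $P_t$ be the law of $\sqrt tF+Z$, and let $\operatorname{mmse}(t)$ be the Bayes risk for this observation. Its mutual information with $F$ is $\frac t2E\|F\|^2-KL(P_t\|P_0)$. By [20], the derivative of this quantity is $\frac12\operatorname{mmse}(t)$. Hence
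$$2KL(P_2\|P_0)=\int_0^2\big(E\|F\|^2-\operatorname{mmse}(t)\big)dt\ge E\|F\|^2-\operatorname{mmse}(1),$$
because the integrand is non-negative and nondecreasing. Finally,
$$KL(P_2\|P_0)\le\log\int(dP_2/dP_0)^2dP_0=\log Ee^{2\langle F,F'\rangle}.\qquad∎$$

**Definition 2:** Let $d\le b$ be positive integers with $b\ge2$, and let $\nu$ be a multiple of $b$. Take $d$ independent uniform orderings of $\nu$ indices, and cut each into consecutive clusters of size $b$. This gives $h=\nu d/b$ clusters in all. Let $A$ be their $\nu\times h$ incidence matrix, with signs attached by a fixed rule so that:

- $\|A\|_{op}^2\le4b$;
- at least half the nonzero entries of each column are positive.

Such signs exist. By [21, Theorem 5.3], a bipartite graph of maximum degree $b\ge2$ has a signing of operator norm at most $2\sqrt{b-1}$. Negating columns does not change this norm.

**Lemma 5:** *Let $A,A'$ be independent matrices as in Definition 2. Suppose $0<\eta<1$, $d\le\eta b$ and $\pi:=db/(\eta^2\nu)\le1$. Then $\|A^TA'\|^2\le4hb^2$ always, and*
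$$P\big(\|A^TA'\|^2>22\eta hb^2\big)\le2^{\nu d}\pi^{\eta\nu d}.$$

**Proof:** The first claim follows from $\|A\|^2=hb$.

Condition on $A'$, and let $M=|A'||A'|^T$, with entrywise absolute values. Its diagonal entries are $d$ and its row sums are $db$. Reveal the orderings defining $A$ one index at a time, in $\nu d$ steps. Call a step *crowded* if its index $q$ satisfies $\sum_rM_{qr}>\eta b$, where $r$ ranges over the earlier members of the current cluster.

At any step, at most $db/\eta$ choices of $q$ would be crowded. So while at least $\eta\nu$ indices remain in the ordering, the conditional probability of a crowded step is at most $\pi$. By a union bound over sets of steps, the probability that at least $\eta\nu d$ of these steps are crowded is at most $2^{\nu d}\pi^{\eta\nu d}$. There are at most $\eta\nu d$ other steps. Outside the exceptional event, therefore, at most $2\eta\nu d=2\eta hb$ steps are crowded.

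Split column $j$ of $A$ into its uncrowded part $x_j$ and its crowded part $y_j$. Whatever the signs,
$$\|A'^Tx_j\|^2\le b(d+2\eta b)\le3\eta b^2,\qquad\sum_j\|A'^Ty_j\|^2\le4b\cdot2\eta hb .$$
Hence $\|A^TA'\|^2\le6\eta hb^2+16\eta hb^2$. ∎

**Proof of Theorem 3:** Put $\theta=1/1500$ and $\eta=\theta^2$. Let
$$d=\Big\lfloor\min\big\{\sqrt{m/\log n},\ (\theta/(240\epsilon))^2\big\}\Big\rfloor .$$

*The case $d=0$.* Here $m<\log n$ or $\epsilon>\theta/240$, so a lower bound of order $n\min\{m,\log n\}$ suffices. Let $l=\min\{m,\lfloor\frac\beta2\log_2n\rfloor\}$. Fill the first $l$ columns of $F$ with independent uniform signs, and the others with zeros. The Bayes risk is $c_0nl$ for an absolute $c_0>0$. Averaging over equal rows gives $R^*(F)\le m2^l\le n^{1-\beta/2}$. Now apply (4.1).

*The prior for $d\ge1$.* Set
$$s=\Big\lceil\frac m{\beta\eta d^2\log n}\Big\rceil,\qquad b=sd,\qquad\lambda=\frac1{15\sqrt d}.$$
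The quantity inside the ceiling is at least $1/\eta$. Hence $d\le\eta b$ and $db\le2m/(\beta\eta\log n)$. Let $\nu$ be the largest multiple of $b$ not exceeding $n/2$. For large $n$ we have $\nu\ge n/4$ and $\pi\le n^{-\beta/2}$. With $h=\nu/s$ and $\Lambda=mh\lambda^2$,
$$\tfrac1{450}\beta\eta\,\nu d\log n\le\Lambda\le\tfrac1{225}\beta\eta\,\nu d\log n. \tag{4.2}$$
For large $n$, the exceptional probability in Lemma 5 is thus at most $\exp(-\frac14\beta\eta\nu d\log n)\le e^{-40\Lambda}$.

Take disjoint sets $G_1,G_2\subset G$ of size $\nu$. On $G_1$ use the matrix $A$ of Definition 2. On $G_2$ let $A_0$ be the unsigned incidence matrix of a fixed partition into $h$ clusters of size $s$. Define
$$U=\begin{pmatrix}\sqrt{\lambda/b}\;A\\ \sqrt{\theta\lambda/s}\;A_0\\0\end{pmatrix},\qquad\Sigma=UU^T,\qquad F=UW,$$
where $W$ is an independent $h\times m$ standard Gaussian matrix. Then $\|\Sigma\|_{op}\le5\lambda\le1/3$ and $\operatorname{tr}\Sigma=(1+\theta)\lambda h$.

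*The risk of any estimator.* For an independent copy $U'$,
$$U^TU'=\theta\lambda I+(\lambda/b)A^TA'.$$
Its singular values $s_i$ are at most $1/3$, so
$$E\big[e^{2\langle F,F'\rangle}\,\big|\,U,U'\big]=\prod_i(1-4s_i^2)^{-m/2}\le\exp\big(4m\|U^TU'\|^2\big).$$
By Lemma 5, $m\|U^TU'\|^2$ is always at most $10\Lambda$, and is at most $46\theta^2\Lambda$ outside an event of probability at most $e^{-40\Lambda}$. Thus $Ee^{2\langle F,F'\rangle}\le e^{184\theta^2\Lambda}+1$. Since $368\theta\le1/4$, Lemma 4 gives
$$\inf_{\hat F}E\|\hat F-F\|^2\ge m\operatorname{tr}\Sigma-\tfrac14\theta\Lambda-2. \tag{4.3}$$

*The risk of the best kernel.* Let $K_0$ equal half the entrywise positive part of $\Sigma$ on $G_1\times G_2$ and $G_2\times G_1$, and zero elsewhere. Its nonzero entries equal $\frac\lambda2\sqrt{\theta/(bs)}$. There are at most $b$ of them in each row, and at least $hbs$ in all. Therefore its row sums are at most $\frac\lambda2\sqrt{\theta d}\le\frac12$, and
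$$\langle K_0,\Sigma\rangle=2\|K_0\|^2,\qquad\|K_0\|^2\ge\theta h\lambda^2/4 .$$

Put $\rho=\mathbf1-K_0\mathbf1$ and $K_1=\rho\rho^T/\langle\rho,\mathbf1\rangle$. Then $K=K_0+K_1$ is symmetric and belongs to $\mathcal B$. The matrix $K_1$ is positive semidefinite with trace at most 1, and $\|K_0\|_{op}\le\frac12$. Hence $\langle K_1,\Sigma\rangle\ge0$ and $\|K\|^2\le\|K_0\|^2+2$. Averaging over $W$,
$$E\big[R_F(K)\,|\,A\big]\le m\big(\operatorname{tr}\Sigma-2\langle K,\Sigma\rangle+2\|K\|^2\big)\le m\operatorname{tr}\Sigma-\tfrac12\theta\Lambda+4m. \tag{4.4}$$

*Comparison.* Our choice of $d$ ensures $\epsilon\le\theta\lambda/16$, so $\epsilon m\operatorname{tr}\Sigma\le\theta\Lambda/8$. Combining (4.1), (4.3) and (4.4),
$$\mathcal P(\epsilon)\ge\tfrac18\theta\Lambda-10m .$$
By (4.2) and $m\le n$, this is at least $c_\beta\,nd\log n$ for some $c_\beta>0$ and all large $n$. By the definition of $d$, this is the required order. ∎

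**Remark.** Both cases use symmetric kernels. So Theorem 3 also holds when $R^*$ is the minimum over symmetric conservative kernels, each of which is one step of diffusion on an undirected weighted network.

## 5. Kernels that are nearly conservative

To prove Theorem 4 we arrange the indices in layers, with the signal on each layer an exact average of the signal on the next. Mass then passes from layer to layer. Conservation fails appreciably only at the two ends, where the defect can be spread over many indices.

**Proof of Theorem 4:** Take $\sigma=1$, and put
$$t=\lceil2/\delta\rceil\le3/\delta,\qquad J=\lfloor n/(2m)\rfloor-2t.$$
Then
$$2m^2J>nm-14m^2/\delta. \tag{5.1}$$
If $J\le0$ the lower bound is trivial, and $F=0$ with the constant kernel suffices. So assume $J\ge1$.

Divide $G$ into layers $G_0,\dots,G_{J+1}$. Let $G_1,\dots,G_J$ have size $2m$, let $G_{J+1}$ have size $2mt$, and let $G_0$ contain the remaining $n_0\ge2mt$ indices. With $e_1,\dots,e_m$ the standard basis and parameters $a,\rho>0$, consider signals with the following rows.

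- On $G_0$ every row is zero.
- On $G_l$, for $1\le l\le J$, the rows are the $2m$ vectors $\pm\rho^le_j$, each with its own unknown perturbation in $[-a,a]^m$.
- On $G_{J+1}$ the rows are $\pm\rho^{J+1}e_j$, each repeated $t$ times.

The perturbations are $2m^2J$ separate bounded normal means. Their minimax risk does not depend on $\rho$, and tends to $2m^2J$ as $a\to\infty$. By (5.1) we can fix $a$ so that every estimator has risk at least $nm-14m^2/\delta$ at some signal in the family. It remains to find a good kernel for each such signal.

Let $\rho\to\infty$. For $0\le l\le J$, each row in layer $l$ is a convex combination of the $2m$ distinct rows in layer $l+1$, with weights $1/(2m)+o(1)$ uniformly in the perturbations. Indeed, after division of the rows by $\rho^{l+1}$, the linear equations for the weights converge to
$$\sum_j(w_j^+-w_j^-)e_j=0,\qquad\sum_j(w_j^++w_j^-)=1 .$$
This system has full row rank and is solved by the uniform weights.

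Put $p=2m/n_0\le1/t$, and define $K$ as follows.

- On $G_1,\dots,G_J$ use the weights above, divided equally among repeated rows.
- On $G_{J+1}$ average over the $t$ copies of each row.
- On $G_0$ use $p$ times the weights above, and spread the remaining mass $1-p$ uniformly over $G_0$.

Then $K$ is non-negative, has row sums 1, and satisfies $KF=F$. Its column sums are $1-p$ on $G_0$, $1+o(1)$ on $G_1,\dots,G_J$, and $1+1/t+o(1)$ on $G_{J+1}$. Since $1/t\le\delta/2$, all lie within $\delta$ of 1 for large $\rho$.

The rows in each of $G_0,\dots,G_J$ contribute at most $1+o(1)$ to $\|K\|^2$, and those in $G_{J+1}$ contribute $2m$. For large $\rho$, therefore,
$$R_F(K)=m\|K\|^2\le m(J+2+2m)\le n/2+2m^2.\qquad∎$$

**Remark.** These kernels lie in the convex hull of the $n^n$ matrices of maps $G\to G$, and have operator norm at most $\sqrt{1+\delta}$. In both respects they resemble $\mathcal B$. So the dependence on $\|F\|$ in (1.2) cannot be removed using only a count of vertices and a bound on norms.

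## 6. Application: learned smoothing of gene expression

Let the rows of $Y$ be genes and the columns be tissue samples. Program (1.3) uses no class labels, so it is an unsupervised regularization in the sense of [1].

**Weights on a known network.** Given a protein interaction network, let $\mathcal K$ consist of the conservative kernels supported on its edges and the diagonal. This set is closed and convex and contains $I$. By Theorem 1, all of its weights can be fitted on the same data that are being smoothed. For $m\ge\log n$ the excess error per entry is $O(\sigma^2\sqrt{(\log n)/m})$, whatever the degrees of the network.

**Correlated samples.** Suppose the noise is $Z\,\Xi^{1/2}$ for an $m\times m$ covariance matrix $\Xi$. This allows arrays of unequal quality and correlation between arrays, with genes still independent. Theorem 1 then holds with $\sigma^2$ replaced by $\|\Xi\|_{op}$ and $m$ by $\operatorname{tr}\Xi/\|\Xi\|_{op}$. Only $\operatorname{tr}\Xi$ enters the program.

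To see this, scale so that $\|\Xi\|_{op}=1$. Right multiplication by $\Xi^{1/2}$ maps $\mathcal V_{F\Xi^{1/2}}$ into $\mathcal V_F$, so $D_F(Z\Xi^{1/2})\le D_{F\Xi^{1/2}}(Z)$. The noise has expected squared norm $n\operatorname{tr}\Xi$. After diagonalizing $\Xi$, (G2) applies column by column and gives (2.3) with $\operatorname{tr}\Xi$ in place of $m$. The rest of the proof is unchanged.

**A single feature vector.** If the indices form a periodic grid, take $\Gamma$ to be its $n$ translations. Then $\operatorname{conv}\Gamma$ consists of all convolutions with probability vectors. Theorem 1 with $m=1$ shows that one noisy vector suffices to compete with every such filter, with excess error $O(\sigma^2\sqrt{(\log n)/n})$ per entry.

**Limitations.** Our results concern reconstruction error, and we have not tested their effect on classification. The constants are not optimized. For the Wang data used in [1], with $n=5747$ and $m=286$, we have $\sqrt{(\log n)/m}\approx0.17$, and the constant 24 makes the bound uninformative at that size. Finally, the estimator of Theorem 2 searches an exponentially large set, and we do not know whether its guarantee can be attained in polynomial time.
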